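# A Short Proof of Threshold Convergence for Averaged MCE/GPD Learning of Two Gaussian Means With a Small Step Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Afify, Li, and Jiang analyzed minimum classification error learning by generalized probabilistic descent (MCE/GPD) for two equiprobable one-dimensional Gaussian classes with a common variance. Their main theorem says that the averaged decision threshold converges to its optimal value in about $1/\gamma$ iterations, where $\gamma$ is proportional to the step size. We give a short proof that rests on one use of the mean value theorem. It needs only two standing assumptions of the original argument: the estimated means stay ordered and separated, and the threshold stays on one side of the optimum. For small $\gamma$, it gives upper and lower bounds of order $1/\gamma$ on the number of iterations, with constants that depend on the classes and the initialization. We then prove both assumptions for every correctly ordered initialization, provided the step size is below an explicit bound. Some such restriction is necessary: we show by a counterexample that the condition $\gamma<1$ alone does not imply convergence.**

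***Index Terms*—Convergence analysis, discriminative learning, Gaussian classifiers, generalized probabilistic descent, minimum classification error.**

## I. Introduction

MCE/GPD trains a classifier by stochastic gradient descent on a smoothed error count [5], [7], and it has been widely applied to speech recognition [6]. Its general convergence theory calls for decreasing step sizes. To understand constant step sizes, Afify, Li, and Jiang [1] studied the estimation of two Gaussian means, using the averaging approximation of [2]. Their Theorem 1 asserts that the averaged threshold converges to the optimum if a certain normalized step size $\gamma$ is less than one, and that about $1/\gamma$ iterations are needed when $\gamma$ is small.

The proof in [1] is the only one known to us. It treats the two sides of the optimum separately, bounds a difference of Gaussian densities, and draws on a separate error analysis for the growth of the distance between the means. It also assumes that the threshold never crosses the optimum, and one of its inequalities points the wrong way. This paper replaces that argument by an exact identity. Our contributions are as follows.

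- A short proof of the theorem under the standing assumptions of [1], namely separated means and no crossing. The same few lines give convergence and two-sided bounds on the number of iterations.
- A proof of these assumptions for any correctly ordered initial means and an explicit range of step sizes.
- A counterexample to the theorem when the no-crossing assumption is dropped and $\gamma<1$ is the only condition on the step size.

Like the theorem in [1], these results concern the deterministic averaged recursion. No lemma of [1] is used.

Section II defines the recursion, and Section III states the results and compares them with [1]. Section IV gives two examples, Section V discusses related analyses, and Section VI summarizes. The proofs are completed in the appendices.

## II. Algorithm Formulation

We use the model of [1]. The classes $C_0$ and $C_1$ are equiprobable, and an observation from $C_j$ has distribution $\mathcal N(\theta_j,\sigma^2)$, with $\theta_0<\theta_1$. The optimal threshold is $t=(\theta_0+\theta_1)/2$. The standard Gaussian density and distribution function are denoted by $\phi$ and $\Phi$.

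For estimated means $\mu=(\mu_0,\mu_1)$, the misclassification function and the expected smoothed error are

$$
d_j(x,\mu)=\frac{(x-\mu_j)^2-(x-\mu_{1-j})^2}{2\sigma^2}, \tag{1}
$$

$$
L(\mu)=\frac12\sum_{j=0}^{1}E\big[\Phi(d_j(x,\mu))\mid x\in C_j\big]. \tag{2}
$$

Given a sample $x$ from $C_j$, GPD takes a gradient step of size $\epsilon>0$ on $\Phi(d_j(x,\mu))$. The averaged recursion [1, (10)] replaces this step by its expectation. Differentiation and expectation commute by dominated convergence, so the recursion is

$$
\bar\mu(n+1)=\bar\mu(n)-\epsilon\nabla L(\bar\mu(n)). \tag{3}
$$

Its decision threshold is $\bar t(n)=(\bar\mu_0(n)+\bar\mu_1(n))/2$.

## III. Algorithm Analysis

Section III-A proves convergence under the assumptions of [1]. Section III-B gives conditions on the initial data under which they hold, and Section III-C compares the results with the original statement.

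### A. Transient Analysis

Define the normalized threshold error and mean separation, together with a bounded version of the latter:

$$
u_n=\frac{\bar t(n)-t}{\sigma},\qquad
s_n=\frac{\bar\mu_1(n)-\bar\mu_0(n)}{\sigma},\qquad
a_n=\frac{s_n}{\sqrt{1+s_n^2}}. \tag{4}
$$

In the notation of [1], $u_n=\Delta t(n)/\sigma$ and $a_n=-\alpha(n)$. We assume throughout that the initial means are correctly ordered, so that $0<a_0<1$. Put

$$
b=\frac{\theta_1-\theta_0}{2\sigma},\quad \eta=\frac{\epsilon}{\sigma^2},\quad
p_n=\phi(a_n(b-u_n)),\quad q_n=\phi(a_n(b+u_n)).
$$

Appendix A shows that (3) is equivalent to

$$
u_{n+1}=u_n-\frac{\eta a_n}{4}(p_n-q_n), \tag{5}
$$

$$
s_{n+1}=s_n+\frac{\eta\, g_n}{(1+s_n^2)^{3/2}},\qquad g_n=(b-u_n)p_n+(b+u_n)q_n. \tag{6}
$$

Equation (5) is the threshold update [1, (12)], and the constant in the theorem of [1] is

$$
\gamma=\tfrac12\,\eta\, b\,a_0^3\,\phi(0). \tag{7}
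$$

Now $p_n$ and $q_n$ are the values of $\phi(0)e^{-y}$ at the two points $y=a_n^2(b\mp u_n)^2/2$, which differ by $2a_n^2bu_n$. The mean value theorem gives

$$
p_n-q_n=2a_n^2\,b\,u_n\,\phi(\xi_n) \tag{8}
$$

for some $\xi_n$ between $|a_n(b-u_n)|$ and $|a_n(b+u_n)|$. Hence (5) becomes

$$
u_{n+1}=(1-k_n)u_n,\qquad
k_n=\gamma\Big(\frac{a_n}{a_0}\Big)^{3}e^{-\xi_n^2/2},\qquad
0\le\xi_n\le b+|u_n|. \tag{9}
$$

The theorem follows directly from this identity. We use two assumptions.

- **(A1)** There is an $a_*>0$ such that $a_n\ge a_*$ for all $n$.
- **(A2)** Either $u_n\ge0$ for all $n$, or $u_n\le 0$ for all $n$.

Both are implied by the properties listed just before the theorem in [1] and used in its proof. There, $\alpha(n)$ is negative and $|\alpha(n)|$ is increasing, which gives (A1) with $a_*=a_0$. Also, $\Delta t(n)$ is taken to have a fixed sign, which gives (A2).

For $r>0$, let $N_r$ be the first $n$ with $|u_n|\le e^{-r}|u_0|$. Thus $N_1$ is the time constant of the learning.

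*Theorem 1:* Assume (A1) and (A2), and let $c=(a_*/a_0)^3e^{-(b+|u_0|)^2/2}$. Then

$$
|u_n|\le e^{-c\gamma n}|u_0|, \tag{10}
$$

so the threshold converges to its optimal value. Moreover, if $u_0\neq0$, then

$$
r\Big(\frac{a_0^3}{\gamma}-1\Big)\le N_r\le\frac{r}{c\gamma}+1. \tag{11}
$$

The proof is in Appendix B.

### B. Separation Analysis

Assumptions (A1) and (A2) refer to the whole trajectory. The next result, proved in Appendix C, derives them from the step size and the initialization. Let

$$
K=\min\{\gamma/a_0^3,\ \eta/8\}. \tag{12}
$$

*Theorem 2:* Suppose that $s_0>0$ and $K\le1$. Then (A1) and (A2) hold in each of the following cases.

(a) $|u_0|\le b$, that is, the initial threshold lies between the true means. Here $s_n$ is increasing and $a_*=a_0$.

(b) $0<\eta u_0^2\le1$. Here $a_*=s_*/\sqrt{1+s_*^2}$, where $s_*=\min\{s_0,\,1/(10|u_0|)\}$.

Every correctly ordered initialization therefore satisfies (10) and, if $u_0\ne0$, (11) for all sufficiently small $\epsilon$. The constants $a_0$ and $c$ do not depend on $\epsilon$, so $N_r$ has exact order $1/\gamma$ as $\epsilon\to0$.

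### C. Discussion of Assumptions and Results

*The original proof.* The inequality used in [1, Appendix D] amounts to the bound $\phi(\xi_n)\le\phi(0)$ in (8). In [1, (46)] it is multiplied by the negative number $\alpha(n)$ without being reversed. That bound limits how fast the threshold can move, and it cannot give convergence. Indeed, if $u_0>0$, then $\xi_0>0$, and (9) gives $u_1>(1-\gamma)u_0$. So the estimate $u_n\le(1-\gamma)^nu_0$ of [1, (47)] fails at $n=1$. Identity (9) supplies bounds in both directions.

*Growth of the separation.* The increase of $a_n$ asserted in [1] needs a condition such as that of Theorem 2(a). Since $q_0/p_0=e^{-2a_0^2bu_0}$, we have $g_0<0$ when $u_0$ is large, and the separation $s_n$ then starts by decreasing. This is why (A1) asks only for a lower bound.

*The estimate $N\approx1/\gamma$.* No tolerance is attached to this estimate in [1], and (11) makes it precise. In case (a), with $u_0\neq0$,

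$$
a_0^3-\gamma\le\gamma N_1\le e^{2b^2}+\gamma .
$$

Thus $\gamma N_1\to1$ as $a_0\to1$, $b\to0$, and $\gamma\to0$. In general the estimate gives only the order in $\gamma$. In case (a) we have $\xi_n\ge a_0(b-|u_0|)$, and inserting this in the lower bound of Appendix B gives

$$
\gamma N_1\ge a_0^3\,e^{a_0^2(b-|u_0|)^2/2}-\gamma .
$$

For fixed $a_0$ and $u_0$, the right side is unbounded in $b$, however small $\gamma$ is.

*Larger steps.* If the condition $K\le1$ in Theorem 2 is relaxed to $K<2$, the threshold may cross the optimum, but it still converges geometrically (Appendix C). In particular, $\epsilon<16\sigma^2$ suffices in case (a). Section IV-B shows that 16 cannot be replaced by 18.

## IV. Examples

### A. The Gaussian Example of [1]

The simulation in [1] has nominal values $b=u_0=1/2$, $s_0=1$, and $\eta=0.01$. Theorem 2(a) applies, with $1/\gamma\approx2836$ and $c=e^{-1/2}$. Then (11) gives $1002\le N_1\le4676$. This is consistent with the roughly 3000 iterations reported in [1].

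### B. A Counterexample

The constant $\gamma$ contains the factor $a_0^3$. It is therefore small whenever the initial means are close, even if the step size is large. Once the means have separated, such a step size can make the optimal threshold repelling.

*Theorem 3:* Let $\sigma=1$, $\theta_0=-1$, $\theta_1=1$, and $\epsilon=18$. Suppose that $0<s_0\le1/2$ and $0<|u_0|\le1$. Then $\gamma<1/3$, the sequence $s_n$ is increasing, and $|u_n|\le1$ for all $n$, but $u_n$ does not converge to zero.

The proof is in Appendix D. Here $\gamma$ can be made arbitrarily small by decreasing $s_0$, and (A1) holds with $a_*=a_0$. So (A2) cannot simply be removed from the theorem of [1].

## V. Links to Other Learning Algorithms

The closest precedent we know for (9) is the analysis of population expectation–maximization for two Gaussians by Daskalakis, Tzamos, and Zampetakis [4]. They also obtain an explicit contraction factor from the mean value theorem, which they apply to the dependence of the update on the true mean. Here it is applied to the exponent of the Gaussian density.

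Preventing overshoot by limiting the step size is a standard device. Meng *et al.* [8] use it for one-dimensional logistic regression, and they show that larger steps can produce cycles. Theorem 3 exhibits a similar instability. Finally, Biehl, Ghosh, and Hammer [3] study learning vector quantization with two prototypes on Gaussian data, and find divergent behavior that resembles the mean drift described in [1].

## VI. Summary

One use of the mean value theorem writes the averaged MCE/GPD threshold update as multiplication by $1-k_n$. If the means stay ordered and separated and the threshold does not cross the optimum, then $k_n$ lies between two constant multiples of $\gamma$. This gives both the convergence and the order of the iteration count stated in [1]. The assumptions hold for every correctly ordered initialization with a small enough step size, but they do not follow from $\gamma<1$. We have not addressed how closely the stochastic algorithm follows the averaged recursion.

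## Appendix A

This appendix derives (5) and (6). Define $u$, $s$, $a$, $p$, $q$, and $g$ from $\mu$ as in Section III-A, and let $Z$ and $W$ be independent standard Gaussian variables. By (1),

$$
d_1(\theta_1+\sigma Z,\mu)=-s(b-u+Z),\qquad d_0(\theta_0-\sigma Z,\mu)=-s(b+u+Z).
$$

Since $W+sZ$ is Gaussian with variance $1+s^2$, we have the standard identity (see [9])

$$
E\,\Phi(-s(y+Z))=P(W+sZ\le-sy)=\Phi(-ay).
$$

Hence $L=\frac12[\Phi(-a(b-u))+\Phi(-a(b+u))]$. Using $da/ds=(1+s^2)^{-3/2}$, we get

$$
\frac{\partial L}{\partial u}=\frac a2(p-q),\qquad
\frac{\partial L}{\partial s}=-\frac{g}{2(1+s^2)^{3/2}}.
$$

The coordinates $u$ and $s$ are affine in $\mu$. Their gradients are orthogonal, with squared lengths $1/(2\sigma^2)$ and $2/\sigma^2$. So (3) changes $u$ by $-(\eta/2)\,\partial L/\partial u$ and changes $s$ by $-2\eta\,\partial L/\partial s$. These are (5) and (6).

## Appendix B

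This appendix proves Theorem 1. By (A1), $k_n>0$. By (A2) and (9), $|u_{n+1}|=(1-k_n)|u_n|$. Hence $|u_n|\le|u_0|$ for all $n$, and (9) gives

$$
c\gamma\le k_n\le\gamma/a_0^3 .
$$

The left inequality and $1-k_n\le e^{-k_n}$ give (10), and with it the upper bound in (11).

For the lower bound, put $\kappa=\gamma/a_0^3$. There is nothing to prove if $\kappa\ge1$. Otherwise $1-k_n\ge1-\kappa\ge e^{-\kappa/(1-\kappa)}$. Thus $e^{-r}\ge e^{-N_r\kappa/(1-\kappa)}$, which is $N_r\ge r(1/\kappa-1)$. ∎

## Appendix C

This appendix proves Theorem 2. Since $\max|\phi'|=\phi(1)<1/4$, we have $|p_n-q_n|\le |a_nu_n|/2$. Together with (5) and (9), this gives

$$
0<k_n\le K\qquad\text{whenever } a_n>0 \text{ and } u_n\ne0. \tag{13}
$$

In case (a), set $s_*=s_0$. We show by induction that $s_n\ge s_*$ and that $u_n$ lies between $0$ and $u_0$. These two statements give (A1) and (A2), and they hold at $n=0$.

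Assume them at $n$. By (9), (13), and $K\le1$, the value $u_{n+1}$ lies between $0$ and $u_n$. It remains to bound $s_{n+1}$.

In case (a), $|u_n|\le b$, so $g_n>0$ and $s_{n+1}>s_n$.

In case (b), suppose first that $s_n\le1/(2|u_0|)$. Then $2a_n^2u_n^2<1$. Also $\phi(\xi_n)\le\max\{p_n,q_n\}$, so (8) gives

$$
g_n=b(p_n+q_n)-u_n(p_n-q_n)=b\big[p_n+q_n-2a_n^2u_n^2\,\phi(\xi_n)\big]>0,
$$

and $s_{n+1}>s_n$. Suppose instead that $s_n>1/(2|u_0|)$. The first expression for $g_n$ and the bound $|p_n-q_n|\le\phi(0)<0.4$ give $g_n>-0.4|u_0|$. Since $\eta u_0^2\le1$,

$$
s_{n+1}>\frac{1}{2|u_0|}-0.4\,\eta|u_0|\ge\frac1{10|u_0|}\ge s_* .
$$

This completes the induction. ∎

The bounds on $s_{n+1}$ used only $s_n\ge s_*$ and $|u_n|\le|u_0|$. By (13), the latter is also preserved when $K<2$. In that case $c\gamma\le k_n\le K$ whenever $u_n\neq0$, so $|u_{n+1}|\le\max\{1-c\gamma,\,K-1\}\,|u_n|$. This proves the remark on larger steps in Section III-C.

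## Appendix D

This appendix proves Theorem 3. Here $b=1$, $\eta=18$, and $a_0\le1/\sqrt5$, so $\gamma=9\phi(0)a_0^3<1/3$. We claim that

$$
s_n>6\quad\text{and}\quad 0<|u_n|\le1\qquad\text{for all } n\ge1. \tag{14}
$$

At the first step, $0<k_0\le\gamma<1$, so $0<|u_1|<1$. The arguments of $p_0$ and $q_0$ lie in $[0,1]$, so $g_0\ge2\phi(1)>0.48$. Also $(1+s_0^2)^{-3/2}>0.7$. Hence $s_1>18(0.7)(0.48)>6$.

Assume (14) at $n$. Then $g_n>0$, so $s_{n+1}>s_n>6$. Also $a_n>0.98$. Expanding the squares in $p_n$ and $q_n$ and using $(\sinh z)/z\ge1$, we get

$$
k_n=9a_n\phi(a_n)e^{-a_n^2u_n^2/2}\,\frac{\sinh(a_n^2u_n)}{u_n}
\ge9(0.98)^3\phi(1)\,e^{-u_n^2/2}>2.03\,e^{-u_n^2/2}. \tag{15}
$$

In particular $k_n>1$, so $|u_{n+1}|=(k_n-1)|u_n|>0$. There are two cases for the upper bound.

- If $|u_n|\le0.8$, then (13) gives $k_n\le18/8$, so $|u_{n+1}|\le1.25|u_n|\le1$.
- If $|u_n|>0.8$, then (5) gives $k_n|u_n|\le4.5\,\phi(0)<1.8$, so $|u_{n+1}|<1.8-|u_n|<1$.

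This proves (14), and hence (15), for all $n\ge1$.

Finally, (15) shows that $k_n>2$ whenever $n\ge1$ and $|u_n|\le0.1$, and then $|u_{n+1}|>|u_n|>0$. If $u_n$ converged to zero, $|u_n|$ would eventually be positive and increasing, which is a contradiction. ∎
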